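# *A priori* TSP in a Fixed Metric: Ignoring the Scenarios Is Optimal under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *a priori* traveling salesman problem (TSP) in the scenario model when the underlying finite metric space is fixed and several vertices may lie at the same point. One possible algorithm ignores the scenarios and draws a tour from a distribution that depends on the metric only. We ask whether there is any metric in which reading the scenarios yields a better approximation ratio in polynomial time. Under the Unique Games Conjecture, there is none: in every finite metric, the approximation threshold equals the ratio of the best such distribution, which is also the worst-case gap of the master tour lower bound. Under the same conjecture, the threshold for general metrics and scenarios of size at most a constant $c$ is exactly $\lfloor c^2/4\rfloor/(c-1)$, and no ratio below $3\sqrt2/4$ is achievable in the Euclidean plane. Without the conjecture, we prove a dichotomy. If the fixed metric has a master tour, the problem is trivial. Otherwise it is APX-hard, even for scenarios of size four.

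**Keywords:** Traveling salesman problem · A priori optimization · Master tour · Approximation resistance

## 1 Introduction

In *a priori* routing, one ordering of the clients is chosen in advance. Each day only some of them need service, and these are visited in the chosen order. Often the geography is permanent, while the clients and their demand patterns change from one instance to the next. This paper examines how much an algorithm can gain from knowing the demand patterns.

An instance of *a priori* TSP in the scenario model consists of a vertex set $V$ with metric distances, and scenarios $S_1,\dots,S_m\subseteq V$ with rational probabilities $p_1,\dots,p_m$. For an ordering $\tau$ of $V$, let $\tau(S)$ be the length of the closed tour that visits $S$ in the order $\tau$. The *value* of $\tau$ is $\sum_j p_j\tau(S_j)$, and OPT is the minimum value. In the *path version*, the edge that closes the tour is not counted. Now fix a finite metric space $M$, whose points we call *locations*. In an instance *over* $M$, each vertex has a location, and the distance between two vertices is the distance between their locations. Several vertices may share a location, as clients may share an address.

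The scenario model for TSP was introduced by van Ee, van Iersel, Janssen and Sitters [1]. They proved APX-hardness for scenarios of size four in planar graphs of treewidth 2. Under the Unique Games Conjecture (UGC), they obtained lower bounds of $1.0242$, $10/9$, $7/6$ and $71/60$ for scenarios of size at most 4, 6, 8 and 10. (We quote the conference version throughout.) Their upper bounds for size $c$ are about $c/2$. They left open whether any lower bound holds in the Euclidean plane.

If the vertices are active independently, constant-factor approximations are known [2,3]. For arbitrary distributions on $n$ vertices, Schalekamp and Shmoys [4] gave a randomized $O(\log n)$-approximation that never looks at the distribution. Among algorithms of this oblivious kind, that ratio is optimal in general metrics [5,6]. For deterministic oblivious tours there are superconstant lower bounds even in the plane [7,8]. These lower bounds come from a lack of information. They do not restrict an algorithm that is handed the list of scenarios.

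Van Ee et al. ask whether this list helps in the worst metric. We ask a finer question: *is there even one metric in which it helps?* For instance, their hardness proof uses the metric of $K_{2,n}$, where the problem resembles Max Cut. One might expect semidefinite programming to beat every oblivious algorithm there. We show that, under UGC and with shared locations allowed, no polynomial-time algorithm improves on the best oblivious worst-case ratio, in this or any other finite metric.

We call a problem *UG-hard* if it is NP-hard provided that UGC [9] holds. A proof of UGC was given in a recent preprint [10]. With that result, all our UG-hardness statements become NP-hardness statements. We keep the term to show where it is needed.

The closest earlier work is by Guruswami et al. [11], who showed that beating a uniformly random ordering is UG-hard for every ordering constraint satisfaction problem. Van Ee et al. already applied this theorem through gadgets. In our setting the location of a vertex is visible, so a uniformly random ordering is usually far from optimal. We show that the location is the only information that an efficient algorithm can exploit. The proof uses their theorem as a black box and borrows their ideas of bucketing and of sampling at a random scale. The conversion of gap instances into hardness results follows the spirit of Raghavendra [12], although our gap is that of the master tour lower bound and not of a semidefinite program.

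We first relate oblivious tours to the master tour lower bound. We then prove the matching UG-hardness result for every fixed metric, and use it to determine the threshold for small scenarios. After that, we show that every fixed metric without a master tour gives an APX-hard problem, without using UGC. We finish with the Euclidean plane, planar graphs and some open problems.

## 2 Master Tour Lower Bound

Let $T^*(S)$ be the length of a shortest tour on $S$. The *master tour lower bound* of an instance $I$ is
$$\mathrm{LB}(I)=\sum_j p_jT^*(S_j)\le \mathrm{OPT}(I).$$
A *master tour* of $M$ is an ordering $\tau$ with $\tau(S)=T^*(S)$ for all $S\subseteq M$. Throughout, $N=|M|\ge2$. For $c\geq 2$, define the *oblivious ratio*
$$\rho_c(M)=\min_{\mathcal D}\ \max_{S\subseteq M,\ 2\le |S|\le c}\ \frac{\mathbb E_{\tau\sim\mathcal D}[\tau(S)]}{T^*(S)},$$
where $\mathcal D$ ranges over the distributions on orderings of $M$. We write $\rho(M)=\rho_N(M)$. Since $M$ is fixed, we treat its distances and an optimal $\mathcal D$ as constants of the algorithm.

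The *oblivious algorithm* draws $\tau$ from $\mathcal D$ and visits the locations in this order. At each location, it visits all vertices consecutively.

**Theorem 1.** *On an instance $I$ over $M$, the oblivious algorithm has expected value at most $\rho(M)\,\mathrm{LB}(I)$. If all scenarios have size at most $c$, then $\rho(M)$ can be replaced by $\rho_c(M)$.*

*Proof.* Let $S$ be the set of locations that occur in $S_j$. The algorithm pays $\tau(S)$ in this scenario, and $T^*(S_j)=T^*(S)$ by the triangle inequality. If $|S|=1$, both are zero. Otherwise, apply the definition of the oblivious ratio. □

For rational distances, trying all orderings of $M$ makes the algorithm deterministic. Call an instance *simple* if it has exactly one vertex per location. The next lemma is the usual minimax argument, as used for example in [6].

**Lemma 1.** *For every $\alpha<\rho_c(M)$, there is a simple instance $I$ with $2\le|S_j|\le c$ for all $j$ and $\mathrm{OPT}(I)>\alpha\,\mathrm{LB}(I)$.*

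*Proof.* By the minimax theorem, there is a distribution $y$ on the sets of size between 2 and $c$ such that $\sum_S y_S\,\tau(S)/T^*(S)\ge\rho_c(M)$ for every $\tau$. Taking $p_S$ proportional to $y_S/T^*(S)$ gives $\mathrm{OPT}\ge\rho_c(M)\,\mathrm{LB}$. By continuity, a close rational approximation of $p$ proves the lemma. □

Hence, $\rho_c(M)$ is also the worst-case gap of the master tour lower bound over $M$.

## 3 Fixed Metrics

In this section, we turn every gap instance into a hardness result with the same gap. Let $I$ be a simple instance. A *blow-up* of $I$ is an instance $I'$ over $M$ whose scenarios are labeled by $1,\dots,m$, subject to two conditions. A scenario with label $j$ consists of one vertex at each location of $S_j$, and the scenarios with label $j$ have total probability $p_j$. Visiting the vertices location by location shows that
$$\mathrm{LB}(I)\le\mathrm{OPT}(I')\le\mathrm{OPT}(I).$$
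We will show that beating the right-hand side is hard, even when the optimum is close to the left-hand side.

We need the following problem. Fix an integer $K$ and a payoff function $P$ from the permutations of $[K]=\{1,\dots,K\}$ to $[0,1]$. An instance consists of a set $U$ and a probability distribution on *constraints*, which are tuples $e=(u_1,\dots,u_K)$ of distinct elements of $U$. An ordering of $U$ gives $e$ a *pattern* $\pi$, where $\pi(i)$ is the rank of $u_i$ among $u_1,\dots,u_K$. The payoff of the ordering is $\mathbb E_e[P(\pi)]$. Let $\bar P$ be the average of $P$ over all permutations.

**Theorem 2 (Guruswami et al. [11]).** *Fix $K$, $P$ and $\eta>0$. Given an instance that has an ordering of payoff at least $\max P-\eta$, it is UG-hard to find an ordering of payoff at least $\bar P+\eta$.*

We take $K=N^h$. For $0\le\ell\le h$, split $[K]$ into $N^\ell$ intervals of equal length, called the intervals of level $\ell$. An interval $J$ of level $\ell<h$ consists of $N$ intervals $J_1,\dots,J_N$ of the next level, numbered from left to right. A *random interval* is obtained by choosing $\ell\in\{0,\dots,h-1\}$ uniformly, and then a uniform interval of that level. A standard second-moment argument shows that a coloring looks about the same on all parts of a random interval.

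**Lemma 2.** *Let $b:[K]\to[q]$, and let $\mu_J$ be the distribution of $b(i)$ for uniform $i\in J$. For a random interval $J$ and every $a\in[N]$,*
$$\mathbb E\,\|\mu_{J_a}-\mu_J\|_1\le N\sqrt{q/h}.$$

*Proof.* Let $Q_\ell\in[0,1]$ be the average of $\|\mu_J\|_2^2$ over the intervals of level $\ell$. Since $\mu_J$ is the average of $\mu_{J_1},\dots,\mu_{J_N}$, we have
$$\mathbb E\,\frac1N\sum_{a=1}^N\|\mu_{J_a}-\mu_J\|_2^2=\frac1h\sum_{\ell=0}^{h-1}(Q_{\ell+1}-Q_\ell)\le\frac1h .$$
By Cauchy–Schwarz, $\mathbb E\,\frac1N\sum_a\|\mu_{J_a}-\mu_J\|_1\le\sqrt{q/h}$. Each term of this sum is nonnegative, so the claim follows. □

**Theorem 3.** *Fix a simple instance $I$ and $\varepsilon>0$. Given a blow-up $I'$ of $I$ with $\mathrm{OPT}(I')\le\mathrm{LB}(I)+\varepsilon$, it is UG-hard to find an ordering of value less than $\mathrm{OPT}(I)-\varepsilon$.*

*Proof.* For an ordering $\sigma$, let $f_j(\sigma)$ be the length of the tour that visits $S_j$ in the order $\sigma$. After scaling the distances and $\varepsilon$, we may assume that $f_j$ takes values in $[0,1]$. We use no other property of these functions.

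Choose a power $q\ge N$ of $N$ with $N^3/q\le\varepsilon/4$. Next, choose $h$ such that $K=N^h\ge q$ and $N^2\sqrt{q/h}\le\varepsilon/4$. Put $\eta=\varepsilon/(4N^2)$ and $w=NK/q$. Note that $w$ is an integer and $w\le K$.

*The payoff function.* For a permutation $\pi$ of $[K]$, let
$$\varphi(\pi)=\Pr\big[\,|\pi(i)-\pi(i')|<w\,\big],$$
where $J$ is a random interval and $i,i'$ are independent uniform elements of $J$. Define $P(\pi)=1$ if $\pi$ is the identity, and $P(\pi)=\varphi(\pi)/2$ otherwise. Then $\varphi\le2P$ everywhere.

We have $\Pr[i=i']=\frac1h\sum_{k=1}^hN^{-k}\le 1/h$. For fixed $i\ne i'$ and uniform $\pi$, the probability that $|\pi(i)-\pi(i')|<w$ is at most $2(w-1)/(K-1)\le 2N/q$. Since $K!\ge2h$, we get
$$\bar P\le\frac1{K!}+\frac1{2h}+\frac Nq\le\frac1h+\frac Nq.\tag{1}$$

*The reduction.* We are given an instance on $U$ for the payoff function $P$. The blow-up has vertex set $M\times U$, where $(x,u)$ has location $x$. For each $j$, fix an ordering of $S_j$ that minimizes $f_j$.

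To generate a scenario, draw independently a constraint $e=(u_1,\dots,u_K)$, a random interval $J$, and a label $j$ with probability $p_j$. Let $x_1,\dots,x_k$ be the fixed optimal ordering of $S_j$. Draw $i_a\in J_a$ uniformly and independently for $a=1,\dots,k$. The scenario is
$$\{(x_1,u_{i_1}),\dots,(x_k,u_{i_k})\}.$$
This defines a blow-up $I'$ of $I$. Each constraint gives a constant number of scenarios, so they can be listed in polynomial time.

*Completeness.* Suppose that an ordering of $U$ has payoff at least $1-\eta$. Patterns other than the identity have payoff at most $1/2$, so they occur with probability at most $2\eta$. Sort $M\times U$ by the second coordinate, breaking ties arbitrarily. If $e$ has the identity pattern, then the scenario is visited in the optimal order $x_1,\dots,x_k$, because $i_1<\dots<i_k$. Hence, $\mathrm{OPT}(I')\le\mathrm{LB}(I)+2\eta\le\mathrm{LB}(I)+\varepsilon$.

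*Soundness.* Let $\prec$ be an ordering of $M\times U$. For each $x\in M$, its restriction to $\{x\}\times U$ gives an ordering $\prec_x$ of $U$. Suppose that each of these $N$ orderings has payoff less than $\bar P+\eta$. We show that $\prec$ has value at least $\mathrm{OPT}(I)-\varepsilon$. By Theorem 2, this will complete the proof.

Fix a constraint $e$. Sort the $NK$ vertices $(x,u_i)$ according to $\prec$, and cut this list into $q$ consecutive *buckets* of size $w$. Let $b_x(i)$ be the bucket of $(x,u_i)$, and let $\mu^x_J$ be the distribution of $b_x(i)$ for uniform $i\in J$. Let $\pi_{x,e}$ be the pattern of $e$ under $\prec_x$.

If $b_x(i)=b_x(i')$, then $|\pi_{x,e}(i)-\pi_{x,e}(i')|<w$. Moreover, $\|\mu_J^x\|_2^2$ is the probability that $b_x(i)=b_x(i')$ for independent uniform $i,i'\in J$. Therefore,
$$\mathbb E_{e,J}\|\mu^x_J\|_2^2\le\mathbb E_e[\varphi(\pi_{x,e})]\le2(\bar P+\eta).\tag{2}$$

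We now define a random ordering $\sigma$ of $M$. Given $e$ and $J$, every location $x$ independently draws a uniform index $i'_x$ from the whole interval $J$. The locations are sorted as the vertices $(x,u_{i'_x})$ are sorted by $\prec$. This ordering is independent of the label $j$. Each of its outcomes is a solution of $I$, so
$$\mathbb E[f_j(\sigma)]\ge\mathrm{OPT}(I).\tag{3}$$

Next, we couple $\sigma$ with the random scenario. Condition on $e$, $J$ and $j$. Independently for each $a\le k$, couple $i_a$ and $i'_{x_a}$ such that their buckets under $b_{x_a}$ differ with probability $\frac12\|\mu^{x_a}_{J_a}-\mu^{x_a}_J\|_1$. The indices $i'_x$ remain independent and uniform in $J$, so (3) still holds. Consider two bad events.

1. For some $a$, the buckets $b_{x_a}(i_a)$ and $b_{x_a}(i'_{x_a})$ differ. By Lemma 2, this has probability at most $N^2\sqrt{q/h}$.
2. For some $x\ne y$, we have $b_x(i'_x)=b_y(i'_y)$. For one pair, the probability is $\mathbb E\langle\mu_J^x,\mu_J^y\rangle\le\frac12\mathbb E(\|\mu^x_J\|_2^2+\|\mu^y_J\|_2^2)$. By (2), the total is at most $N^2(\bar P+\eta)$.

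If neither event occurs, then the vertices of the scenario lie in distinct buckets, and these are the buckets that determine $\sigma$ on $S_j$. In that case, $\prec$ pays exactly $f_j(\sigma)$. By (1), the probability of a bad event is at most
$$N^2\Big(\sqrt{q/h}+\frac1h+\frac Nq+\eta\Big)\le\varepsilon .$$
All costs lie in $[0,1]$, so (3) shows that $\prec$ has value at least $\mathrm{OPT}(I)-\varepsilon$. □

We obtain our main result.

**Theorem 4.** *Let $M$ be any finite metric space and let $c\ge2$. A priori TSP over $M$ with scenarios of size at most $c$ has an oblivious $\rho_c(M)$-approximation, and it is UG-hard to approximate within any constant $\alpha$ with $1\le\alpha<\rho_c(M)$. For scenarios of arbitrary size, the same holds with $\rho(M)$.*

*Proof.* The algorithm is given by Theorem 1. For hardness, take $I$ from Lemma 1 and choose $\varepsilon>0$ with $\alpha(\mathrm{LB}(I)+\varepsilon)<\mathrm{OPT}(I)-\varepsilon$. An $\alpha$-approximation would solve the problem in Theorem 3. Blowing up does not change the sizes of the scenarios. For the last statement, take $c=N$. □

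Theorem 3 holds for arbitrary costs $f_j$ on the orderings of $S_j$, and Theorem 1 only uses that a second vertex at the same location is free. Hence, Theorem 4 also holds for the path version and for asymmetric metrics, with the oblivious ratio defined accordingly.

## 4 Small Scenarios

We now let the metric be part of the input and bound only the size of the scenarios. By Theorem 4, a hardness result requires just one metric with a large oblivious ratio. Ours uses two distant clusters in an expander, an idea that Bhalgat et al. [6] used with two random walks. Let
$$r_c=\frac{\lfloor c^2/4\rfloor}{c-1}\qquad\text{and}\qquad r'_c=\frac{2\lfloor c^2/4\rfloor}{c}.$$
Both sequences are nondecreasing for $c\ge 2$.

**Theorem 5.** *Fix $c\ge2$. For a priori TSP in general metrics with $|S_j|\le c$, a uniformly random ordering is an $r_c$-approximation, and every constant ratio $\alpha$ with $1\le\alpha<r_c$ is UG-hard. For the path version, the same holds with $r'_c$.*

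*Proof.* Consider a scenario $S$ of size $k\ge2$, and let $W$ be the sum of its $\binom k2$ distances. A random ordering has expected tour length $2W/(k-1)$ and expected path length $2W/k$.

Place $S$ on a circle of circumference $T^*(S)$ according to an optimal tour. The distance between two vertices is at most their distance along the circle. The latter equals $T^*(S)/2$ times the probability that a random diameter separates them. A diameter separates at most $\lfloor k^2/4\rfloor$ pairs, so $W\le\lfloor k^2/4\rfloor T^*(S)/2$. This gives ratio $r_k\le r_c$. For paths, place $S$ on a segment according to an optimal path and cut it at a random point. Then $W$ is at most $\lfloor k^2/4\rfloor$ times the optimal path length, which gives ratio $r'_k\le r'_c$.

For the lower bound, let $q$ be a large integer. By [13], there are a degree $D$ and arbitrarily large connected $D$-regular graphs whose normalized adjacency matrix $A$ has all nontrivial eigenvalues in $[-1/q,1/q]$. Take such a graph on $n\ge qD^{q+2}$ vertices. Let $M$ be its vertex set with the metric
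$$d(x,y)=\min\{\mathrm{dist}(x,y)/q,\ 1\}.$$

To generate a scenario, draw two independent uniform vertices $z_1,z_2$. Then draw $\lfloor c/2\rfloor$ independent uniform neighbors of $z_1$ and $\lceil c/2\rceil$ of $z_2$. Call these samples $y_1,\dots,y_c$; together they form the scenario. Distances within each of the two groups are at most $2/q$. So the optimal tour has length at most $2+2c/q$, and the optimal path at most $1+2c/q$. With probability at least $1-D^{q+2}/n\ge1-1/q$, we have $\mathrm{dist}(z_1,z_2)\ge q+2$. In that case, all distances between the groups equal 1.

Fix any ordering $\tau$ of $M$ and cut it into $q$ consecutive buckets of size at most $2n/q$. Let $\nu$ be the distribution of the bucket of a uniform vertex, and $\nu_z$ that of a uniform neighbor of $z$. For a bucket $B$, we have $\nu_z(B)=(A\mathbf 1_B)(z)$. The eigenvalue bound gives
$$\mathbb E_z\big(\nu_z(B)-\nu(B)\big)^2\le\nu(B)/q^2 .$$
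Summing over the buckets and applying Cauchy–Schwarz yields $\mathbb E_z\|\nu_z-\nu\|_1\le1/\sqrt q$.

Conditioned on $z_1$ and $z_2$, the samples are independent. Hence, their buckets can be coupled with independent draws $\beta_1,\dots,\beta_c$ from $\nu$, such that all of them agree except with probability $c/\sqrt q$. The $\beta_i$ are distinct except with probability $c^2/q$. Sorting the indices by $\beta_i$, with ties broken at random, gives a uniform permutation. Thus, outside an event of probability $O(c^2/\sqrt q)$, the samples are distinct, the groups are at distance 1, and $\tau$ visits the samples according to this permutation.

Each step of a uniform permutation changes group with probability $\lfloor c^2/4\rfloor/\binom c2$. A tour has $c$ steps and a path has $c-1$. Therefore, $\tau$ has value at least $2r_c-O(c^3/\sqrt q)$ for tours, and at least $r'_c-O(c^3/\sqrt q)$ for paths. By Theorem 1, the oblivious ratios of $M$ for size $c$ are at least $r_c-o(1)$ and $r'_c-o(1)$ as $q\to\infty$. Now apply Theorem 4. □

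The table compares the threshold for tours with the earlier bounds.

| Scenario size $c$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Lower bound in [1], under UGC | 1.0242 | 10/9 | 7/6 | 71/60 |
| Upper bound in [1] | 4/3 | 11/5 | 22/7 | 37/9 |
| Threshold $r_c$ | 4/3 | 9/5 | 16/7 | 25/9 |

For paths, the thresholds for $c=3$ and $c=5$ are $4/3$ and $12/5$, where [1] gave lower bounds of $1.0242$ and $7/6$. Since $r_c$ is unbounded, every constant-factor approximation for the unrestricted problem is UG-hard.

## 5 Metrics without a Master Tour

The boundary between easy and hard metrics can be found without UGC. We use the following fact, due to Kalmanson [14] (see also Deineko et al. [15]): an ordering that induces an optimal tour on every set of four points is a master tour. Indeed, optimality on four points is precisely the Kalmanson condition. This condition is inherited by subsets and implies optimality of the tour.

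Our reduction extends the Max Cut reduction of [1], in which two special vertices split the tour into two sides. The new step is to extract the required gadgets from an arbitrary metric.

**Theorem 6.** *Let $M$ be a finite metric space. If $M$ has a master tour, then a priori TSP over $M$ is solvable in linear time. Otherwise, there is a $\delta>0$ such that it is NP-hard to approximate within $1+\delta$, even when all scenarios have size four.*

*Proof.* The first statement follows by visiting the locations along the master tour. Suppose that there is none. Take an inclusion-minimal family $\mathcal F$ of four-element subsets of $M$ on which no single ordering is simultaneously optimal, and fix $S\in\mathcal F$.

Up to rotation and reflection, there are three tours $\theta$ on $S$. For $\mathcal G\subseteq\mathcal F$, define the *excess*
$$g_{\mathcal G}(\theta)=\min_\tau\sum_{R\in\mathcal G}\big(\tau(R)-T^*(R)\big),$$
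where $\tau$ ranges over the orderings of $M$ that induce $\theta$ on $S$. By the choice of $\mathcal F$, the functions $g_{\{S\}}$ and $g_{\mathcal F\setminus\{S\}}$ each have a zero, but they have no common zero. So one of them has exactly one zero. Call this function $f$ and the other one $g$.

Write $S=\{s,t,a,b\}$, such that the zero of $f$ is the tour $\theta_0=(s,a,t,b)$. The other tours are $\theta_1=(s,a,b,t)$ and $\theta_2=(s,b,a,t)$. Exchanging the names $a$ and $b$ fixes $\theta_0$ and swaps $\theta_1$ with $\theta_2$. Hence, we may assume that $g(\theta_1)=0$, and that $f(\theta_1)\le f(\theta_2)$ if also $g(\theta_2)=0$. Put
$$\kappa=f(\theta_1)+\min\{f(\theta_1),f(\theta_2)\}>0,$$
and choose an integer $\Lambda$ with $\Lambda g(\theta)\ge\kappa$ whenever $g(\theta)>0$.

A *gadget* for $g_{\mathcal G}$ is attached to four vertices located at $s,t,a,b$. It has a private vertex at each location of $M\setminus S$, and one scenario for each set in $\mathcal G$. If a tour induces $\theta$ on the four attachment vertices, then the gadget exceeds its master tour lower bound by at least $g_{\mathcal G}(\theta)$. Equality is obtained by inserting the private vertices suitably. This can be done independently for all gadgets.

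Let $G=(X,E)$ be an instance of Max Cut. Create single vertices at $s$ and $t$, and for each $v\in X$ a vertex $a_v$ at $a$ and a vertex $b_v$ at $b$. Attach the following gadgets:

- for each edge $uv$, an $f$-gadget of weight 1 to $(s,t,a_u,b_v)$ and another to $(s,t,a_v,b_u)$;
- for each vertex $v$, a $g$-gadget of weight $\Lambda\deg(v)$ to $(s,t,a_v,b_v)$.

The probability of a scenario is proportional to the weight of its gadget. We work with the weights. Then the master tour lower bound equals $\beta|E|$, for a constant $\beta$ that depends only on $M$. A tour consists of two paths from $s$ to $t$, which we call its *sides*. A gadget sees $\theta_0$ if its $a$-vertex and $b$-vertex are on different sides. Otherwise, it sees $\theta_1$ if the $a$-vertex comes first, and $\theta_2$ if not.

Suppose that we have a cut with $k$ uncut edges. Put $a_v$ and $b_v$ on the side of $v$. If $f(\theta_1)\le f(\theta_2)$, let each side visit all its $a$-vertices before its $b$-vertices. Otherwise, let it visit the pairs $a_v,b_v$ one after another. All $g$-gadgets and all cut edges have excess zero, and each uncut edge has excess $\kappa$. This gives value $\beta|E|+\kappa k$.

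Conversely, take any tour. Call $v$ *good* if its $g$-gadget sees a zero of $g$. Then $a_v$ and $b_v$ are on the same side, and we assign $v$ to that side. Assign the remaining vertices arbitrarily. Each of those has weighted excess at least $\kappa\deg(v)$, which pays $\kappa$ for each incident edge.

Now consider an uncut edge $uv$ with two good ends. Neither of its gadgets sees $\theta_0$. If $g(\theta_2)=0$, their total excess is at least $2f(\theta_1)=\kappa$. If $g(\theta_2)>0$, then $a_u$ precedes $b_u$ and $a_v$ precedes $b_v$. The earlier of $a_u,a_v$ precedes both $b$-vertices, so one of the two gadgets sees $\theta_1$. Again, the total excess is at least $\kappa$. Thus, a tour of value $\beta|E|+Y$ gives a cut with at most $Y/\kappa$ uncut edges.

Let $C\ge|E|/2$ be the size of a maximum cut. We have shown that the optimal value is $\beta|E|+\kappa(|E|-C)$. A $(1+\delta)$-approximation therefore gives a cut of size at least
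$$C-\delta\,\frac{\beta+\kappa}{\kappa}\,|E|\ \ge\ \Big(1-2\delta\,\frac{\beta+\kappa}{\kappa}\Big)C.$$
For small $\delta$, finding such a cut is NP-hard [16]. □

## 6 The Euclidean Plane and Planar Graphs

Deterministic TSP has a PTAS in the Euclidean plane [17]. Five locations suffice to rule this out for the *a priori* problem.

**Lemma 3.** *Let $M$ consist of the corners and the center of a square. Then $\rho(M)=\rho_4(M)=3\sqrt2/4$.*

*Proof.* Let the corners be $a_1,\dots,a_4$ in cyclic order, at distance 1 from the center $o$. Consider the four sets $R_i=\{o,a_{i-1},a_i,a_{i+1}\}$, with indices modulo 4. The tour $(o,a_{i-1},a_i,a_{i+1})$ has length $2+2\sqrt2$. The other two tours on $R_i$ have length $4+\sqrt2$.

Start any tour on $M$ at $o$. If $a_i$ is the first or the last corner on it, then the tour is not optimal on $R_i$. So the average ratio over the four sets is at least
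$$\frac{(2+2\sqrt2)+(4+\sqrt2)}{2(2+2\sqrt2)}=\frac{3\sqrt2}4 .$$

For the upper bound, follow the square and insert $o$ into a uniformly random side. This is optimal on each $R_i$ with probability $1/2$. It is always optimal on the four corners, on all five points, and on sets of at most three points. □

**Corollary 1.** *The following holds for a priori TSP with scenarios of size four, even if distinct vertices must be at positive distance.*

*(a) In the Euclidean plane, there is no PTAS unless P = NP, and every constant ratio below $3\sqrt2/4\approx1.0607$ is UG-hard.*

*(b) In weighted planar graphs of treewidth 2, every constant ratio below $5/4$ is UG-hard.*

*Proof.* If shared locations are allowed, (a) follows from Lemma 3 and Theorems 4 and 6.

For (b), take the metric of $K_{2,n}$ with parts $\{s,t\}$ and $X$. Use all sets $\{s,t,x,y\}$ with distinct $x,y\in X$ as equally likely scenarios. Such a scenario costs 4 if $x$ and $y$ are on different sides of the tour, and 6 otherwise. At most a fraction $n/(2n-2)$ of the pairs is separated, so $\rho_4\ge\frac14\big(6-\frac n{n-1}\big)$. This tends to $5/4$, and Theorem 4 applies.

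It remains to separate vertices that share a location. In the plane, move them to distinct rational points within distance $\gamma$ of that location. In $K_{2,n}$, attach each of them to its location by a pendant edge of length $\gamma$, which preserves planarity and treewidth. The value of every ordering changes by at most $8\gamma$. The gaps in both reductions are positive constants, so a small constant $\gamma$ suffices. □

## 7 Conclusion

We showed that, under UGC, three quantities coincide in every fixed finite metric: the approximation threshold, the ratio of the best oblivious random tour, and the gap of the master tour lower bound. As a result, any lower bound for randomized universal TSP in a finite metric is also a UG-hardness result for explicitly listed scenarios over that metric.

Several questions remain. Our reduction keeps the metric fixed, so it gives no explicit factor that grows with the number of vertices. For a class of metrics given as part of the input, the supremum of $\rho(M)$ over the class is a lower bound on the threshold when shared locations are allowed. A matching oblivious algorithm would have to find a good distribution efficiently, and we do not know for which classes this is possible. Finally, for scenarios of size four in the Euclidean plane, we only know that the threshold lies between $3\sqrt2/4$ and $4/3$. It would be interesting to determine its value.

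## References

1. van Ee, M., van Iersel, L., Janssen, T., Sitters, R.: A priori TSP in the scenario model. In: WAOA 2016, LNCS. Springer (2017). Journal version: Discrete Appl. Math. **250**, 331–341 (2018)
2. Shmoys, D., Talwar, K.: A constant approximation algorithm for the a priori traveling salesman problem. In: IPCO 2008, pp. 331–343 (2008)
3. Blauth, J., Neuwohner, M., Puhlmann, L., Vygen, J.: Improved guarantees for the a priori TSP. In: ISAAC 2023, LIPIcs 283, article 14 (2023)
4. Schalekamp, F., Shmoys, D.B.: Algorithms for the universal and a priori TSP. Oper. Res. Lett. **36**, 1–3 (2008)
5. Gorodezky, I., Kleinberg, R.D., Shmoys, D.B., Spencer, G.: Improved lower bounds for the universal and a priori TSP. In: APPROX/RANDOM 2010, pp. 178–191 (2010)
6. Bhalgat, A., Chakrabarty, D., Khanna, S.: Optimal lower bounds for universal and differentially private Steiner trees and TSPs. In: APPROX/RANDOM 2011. arXiv:1011.3770
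7. Hajiaghayi, M.T., Kleinberg, R., Leighton, T.: Improved lower and upper bounds for universal TSP in planar metrics. In: SODA 2006, pp. 649–658 (2006)
8. Kravaris, C.: Lower bounds for the universal TSP on the plane. arXiv:2412.16448 (2024)
9. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC 2002, pp. 767–775 (2002)
10. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (September 2026)
11. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. **40**, 878–914 (2011)
12. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: STOC 2008, pp. 245–254 (2008)
13. Lubotzky, A., Phillips, R., Sarnak, P.: Ramanujan graphs. Combinatorica **8**, 261–277 (1988)
14. Kalmanson, K.: Edgeconvex circuits and the traveling salesman problem. Canad. J. Math. **27**, 1000–1010 (1975)
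15. Deineko, V.G., Rudolf, R., Woeginger, G.J.: Sometimes travelling is easy: the master tour problem. SIAM J. Discrete Math. **11**, 81–93 (1998)
16. Håstad, J.: Some optimal inapproximability results. J. ACM **48**, 798–859 (2001)
17. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM **45**, 753–782 (1998)
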